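# Barren plateaus are undecidable in translation-invariant qudit circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of barren plateaus aims to read the trainability of an ansatz from its gates. We prove that no algorithm can do so for translation-invariant nearest-neighbour circuits on an open qudit chain with independent, uniformly random angles. From any Turing machine we construct a finite set of two-site generators, whose local dimension depends on the machine. If the machine never halts, a designated gradient has variance 2 at every size and depth, for a product input and a one-site observable. If it halts, the generators are universal on all sufficiently long chains, and from linear depth on every gradient has exponentially small variance, for every input and every bounded observable. Eventual universality on a line is therefore undecidable as well.

At fixed local dimension we prove two further results, with the variance taken in the deep-circuit limit. Barren plateaus remain undecidable in a family that depends only on a rational point of the unit circle. On a finite chain with site-dependent gates, testing universality and comparing the variance with a threshold are both PSPACE-complete. Our main tool is a length-preserving rewriting system that simulates itself.

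## 1 Introduction

A parameterized quantum circuit has a barren plateau when the variance of its gradient decays exponentially with the system size [1]. This is a statement about an infinite family of circuits. Such a family usually has a finite description: a few local generators, repeated in space and time. One would like to decide from that description whether the plateau occurs.

For many families this can be done. The variance of a deep circuit is governed by its dynamical Lie algebra [2–4] and, for general states and observables, by representations of the associated group [5–7]. The algebras of translation-invariant qubit chains with two-site Pauli generators have been classified [8], and arbitrary Pauli generators are also well understood [9]. Xie, Szpankowski and Grama [7] take up the question for an arbitrary ansatz. They give an exact formula for the deep-circuit variance, and a sampling algorithm that estimates the variance at one size and one depth. They leave open whether bounds close to the true variance can be evaluated efficiently in general.

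In this work we show that a general criterion cannot exist. For translation-invariant nearest-neighbour gates of unrestricted local dimension, no algorithm distinguishes an ansatz with constant gradient variance from one that has a barren plateau for all inputs and bounded observables (Theorem 2.1). In the deep limit, undecidability persists at a fixed local dimension (Theorem 2.4). On a finite chain, even exponentially loose approximation of the deep-limit variance is PSPACE-hard (Theorem 2.5). For that regime, this answers the question of [7] in the negative unless BQP = PSPACE.

The construction also makes it undecidable whether a gate set becomes universal on a long enough line. In contrast, Ivanyos [10] proved that eventual universality is decidable when gates may be applied to arbitrary tuples of qudits.

Earlier hardness results for variational circuits and quantum control concern the optimization problem [11–13]. Closer in spirit is the undecidability of the spectral gap [14, 15]. The closest construction we know is that of Balasubramanian et al. [16], who encode word problems in the invariant subspaces of constrained dynamics.

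Our main difficulty is that universality concerns every state. A standard encoding of a Turing machine has frozen configurations, such as a tape without a head, and a single frozen configuration destroys universality. Translation-invariant gates cannot exclude these configurations by a check at the boundary. Hooper [17] met a related difficulty in the immortality problem. We resolve ours by adapting the self-simulation method of Gács [18] and of Durand, Romashchenko and Shen [19] to reversible rewriting rules. The hierarchy of simulations grows out of the all-zero word and can dissolve back into it.

Section 2 states the results and Section 3 discusses their limits. Section 4 proves the statements about circuits. The Supplementary Materials construct the rewriting system.

## 2 Results

### 2.1 Preliminary

A *gate set* is a list $\mathcal S=(h_1,\dots,h_k)$ of Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$ with entries in $\mathbb Q(i)$ and integer eigenvalues. On an open chain of $n\ge2$ sites it defines the ansatz

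$$
U(\boldsymbol\theta)=\prod_{l=1}^{L}\prod_{x=1}^{n-1}\prod_{q=1}^{k}\exp\!\big(i\theta_{l,x,q}\,h_q^{(x,x+1)}\big). \tag{1}
$$

The angles are independent and uniform on $[-\pi,\pi]$. For a state $\rho$ and an observable $\mathcal M$, the cost is $C=\operatorname{tr}(\mathcal M U\rho U^\dagger)$. We write $\operatorname{Var}$ for the variance of the derivative of $C$ with respect to one angle. A family of costs has a *barren plateau* if $\operatorname{Var}=O(b^{-n})$ for some $b>1$, uniformly over the gates. Norms without a subscript are operator norms.

Let $\mathfrak g_n$ be the real Lie algebra generated by the $ih_q^{(x,x+1)}$, and let $G_n$ be the closure of the group they generate. The gate set is *universal at size $n$* if $\mathfrak g_n\supseteq\mathfrak{su}(d^n)$.

For a gate with generator $h$, the variance in the *deep limit* is

$$
\operatorname{Var}_\infty=\mathbb E\,\Big[\operatorname{tr}\big(\mathcal M\,U_-\,i[h,U_+\rho U_+^\dagger]\,U_-^\dagger\big)^2\Big], \tag{2}
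$$

where $U_\pm$ are independent Haar-random elements of $G_n$. This is the 2-design regime of [7]. It is the limit of $\operatorname{Var}$ as the number of layers on both sides of the gate grows. Indeed, each gate averages to an orthogonal projector, and powers of a product of projectors converge to the projector onto their common range.

### 2.2 Undecidability

Any ansatz can be embedded in one that imitates it for as long as a given machine keeps running.

**Theorem 2.1.** *There is an algorithm that takes a Turing machine $\mathsf T$ and a gate set $\mathcal B$ on $p$-level sites, and outputs a gate set $\mathcal S$ on sites $\mathbb C^a\otimes\mathbb C^p$. The set $\mathcal S$ includes $\mathcal B$, acting on the second factors. Let $d=ap$, and let $t\le\infty$ be the running time of $\mathsf T$ on the empty input.*

*(a) Let $2\le n<2^t$. The cost of $\mathcal S$ with input $|0\rangle\langle0|^{\otimes n}\otimes\sigma$ and observable $I\otimes O$ equals the cost of $\mathcal B$ with input $\sigma$ and observable $O$, at every depth and for all angles.*

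*(b) If $t<\infty$, there are constants $m$ and $K$, depending on $\mathsf T$ and $\mathcal B$, such that $\mathfrak g_n=\mathfrak u(d^n)$ for all $n\ge m$. For these $n$, all $L\ge Kn$, every state and every observable with $\|\mathcal M\|\le1$, a gate with generator $h$ satisfies*

$$
\operatorname{Var}\le 9\|h\|^2d^{-n}. \tag{3}
$$

*The same bound holds in the deep limit.*

Take $p=2$, $\mathcal B=(Y\otimes I)$, $\sigma=|0\rangle\langle0|^{\otimes n}$ and $O=Z_1$. The cost of $\mathcal B$ is $\cos(2\sum_l\theta_l)$, where the $\theta_l$ are the angles on the first bond. Each of these derivatives has variance 2. This gives the following corollary.

**Corollary 2.2.** *Fix depths $L(n)$ with $L(n)/n\to\infty$, or take the deep limit. Given a gate set of arbitrary local dimension and an observable on the first site, it is undecidable whether (1) has a barren plateau on the input $|0\rangle^{\otimes n}$. This holds under the promise that otherwise a designated gate has variance 2 for all $n$. It is also undecidable whether a gate set is universal at some size.*

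**What finite sizes can show.** If $\mathsf T$ halts, the variance in this example is exactly 2 for all $n<2^t$, and the ansatz still has a barren plateau. The sampling algorithm of [7] is correct at each of these sizes, but its answers cannot be extrapolated. If $\mathsf T$ searches for a contradiction in ZFC, the ansatz avoids a barren plateau exactly when ZFC is consistent.

### 2.3 Fixed local dimension

For the statement about universality, the local dimension has to grow with the machine.

**Proposition 2.3.** *For every $d$ there is a number $n_0(d)$ such that any gate set on $d$-level sites that is universal at some size is universal at all sizes $n\ge n_0(d)$. No computable function bounds $n_0$.*

Barren plateaus have no such finite-size criterion.

**Theorem 2.4.** *There are a fixed $d$, a constant $c>0$, and gate sets $\mathcal S(\chi)$ on $d$-level sites, indexed by unit vectors $\chi\in\mathbb Q^2$, in which only two generators depend on $\chi$. Take the input $|10\cdots0\rangle$ and the observable $|1\rangle\langle1|$ on the first site. There is a computable sequence $\chi_1,\chi_2,\dots$ such that, for $\mathcal S(\chi_m)$ and all sufficiently large $n$:*

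*(a) if the $m$-th Turing machine halts, a designated gate has positive $\operatorname{Var}_\infty$, independent of $n$;*

*(b) otherwise, every gate has $\operatorname{Var}_\infty\le4\cdot2^{-cn}$.*

### 2.4 Complexity on a finite chain

We now let the generators depend on the bond, and list them all as part of the input.

**Theorem 2.5.** *For some fixed $d$, the following problems about nearest-neighbour generators on $n$ sites are PSPACE-complete:*

*(i) deciding whether they are universal;*

*(ii) deciding whether $\operatorname{Var}_\infty$ exceeds a given rational threshold, for a given gate, the input $|0\rangle^{\otimes n}$ and a given one-site observable with entries in $\mathbb Q(i)$.*

*Both remain hard under the promise that either the generators are universal and $\operatorname{Var}_\infty\le9d^{-n}$, or they are not universal and $\operatorname{Var}_\infty=2$.*

Hence no polynomial-time quantum algorithm approximates (2) within a factor $d^{n/3}$ for all such circuits, unless BQP = PSPACE.

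### 2.5 The underlying word problem

A *rewriting system* consists of a finite alphabet $\Sigma$, rules $u\leftrightarrow v$ with $|u|=|v|\in\{1,2\}$, and a set of *forbidden* two-letter words. A *move* applies a rule, in either direction, to a factor (a contiguous subword). We write $w\sim w'$ if a sequence of moves connects the two words. A word is *dead* if it is equivalent to a word containing a forbidden pair. Any word with a dead factor is dead.

**Theorem 2.6.** *From a Turing machine with running time $t\le\infty$ one can compute a rewriting system with a letter $0$ such that:*

*(a) $0^n$ is not dead for any $n<2^t$;*

*(b) if $t<\infty$, all sufficiently long words are dead.*

**Remark.** Take the free algebra $\mathbb C\langle\Sigma\rangle$, identify equivalent two-letter words, and set the forbidden pairs to zero. In each degree $n\ge2$, the classes of words that are not dead form a basis. So it is undecidable whether a quadratic algebra is finite-dimensional. Other undecidable properties of graded algebras go back to Anick [20], and hierarchical tilings were used to construct semigroups in [21].

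## 3 Discussion

These results explain why trainability criteria need structural hypotheses. Locality and translation invariance do not suffice. Within that class, any computable criterion that certifies the absence of a barren plateau must either make errors or miss some ansätze with constant variance.

The results are worst-case statements. The gate sets are designed for the reductions, and their local dimensions are large. We use independent angles and open chains throughout. The variance statements in Theorems 2.4 and 2.5 concern only the deep limit.

Three questions remain. What is the smallest local dimension at which undecidability appears? Does Theorem 2.4 hold at polynomial depth? Does Theorem 2.1 have an analogue when all translates of a generator share one angle?

## 4 Methods

### 4.1 From rewriting rules to gates

Given a rewriting system, add a new letter $*$ and take the site space $\mathbb C^{\Sigma\cup\{*\}}\otimes\mathbb C^p$. Let $\mathcal D$ be the two-site subspace spanned by the basis states whose letter pair is dead or contains $*$. Consider the matrices

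$$
|u\rangle\langle u|,\qquad |u\rangle\langle v|+|v\rangle\langle u|,\qquad i|u\rangle\langle v|-i|v\rangle\langle u|\qquad(u\ne v). \tag{4}
$$

The gate set $\mathcal S$ has three kinds of generators:

1. the matrices (4) for equivalent two-letter words that are not dead, tensored with the identity on $\mathbb C^p\otimes\mathbb C^p$;
2. the matrices (4) for all basis states of $\mathcal D$;
3. the generators of $\mathcal B$, acting on $\mathbb C^p\otimes\mathbb C^p$.

This construction and the next lemma also apply when the rules and forbidden pairs depend on the position.

**Lemma 4.1.** *Let $n\ge2$. If $0^n$ is not dead, the costs of $\mathcal S$ and $\mathcal B$ agree as in Theorem 2.1(a). If all words of length $n$ are dead, then $\mathfrak g_n=\mathfrak u(d^n)$.*

*Proof.* Suppose that $0^n$ is not dead. Then $\operatorname{span}\{|w\rangle:w\sim0^n\}\otimes(\mathbb C^p)^{\otimes n}$ is invariant, and generators of the second kind vanish on it. The other two kinds act on different tensor factors. This proves the first claim.

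Now suppose that all words of length $n$ are dead. For $u,v$ as in (4), the group contains the *exchange*

$$
\exp\!\big(\tfrac{i\pi}{2}(|u\rangle-|v\rangle)(\langle u|-\langle v|)\big),
$$

which swaps $u$ and $v$ on one bond. Exchanges permute the computational basis, and conjugation by them preserves the complexification $\mathfrak g_{\mathbb C}$ of $\mathfrak g_n$.

Let $s$ be the site state $(*,0)$. Exchanges of the first kind take any basis state to one in which some bond lies in $\mathcal D$. Exchanges of the second kind turn that bond into $ss$ and then spread $s$ along the chain. The exchanges therefore act transitively on the basis.

Put $\Pi=|s\rangle\langle s|$. On every bond, $\mathfrak g_{\mathbb C}$ contains $\Pi\otimes X$ and $X\otimes\Pi$ for all matrices $X$. We claim that it contains $\Pi^{\otimes j}\otimes X$ on sites $1,\dots,j+1$, for every traceless $X$ and $1\le j<n$.

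Assume this for some $j<n-1$. Commutators with $X'\otimes\Pi$ on the next bond span the operators $\Pi^{\otimes j}\otimes X\otimes\Pi$ with $X$ traceless. Conjugating by all the exchanges $as\leftrightarrow sa$ on that bond gives $\Pi^{\otimes(j+1)}\otimes X$, which proves the claim.

Call two basis states $z,z'$ *linked* if $z=z'$ or $|z\rangle\langle z'|\in\mathfrak g_{\mathbb C}$. This is an equivalence relation, and exchanges permute its classes. By the claim, the class $Z$ of $s^n$ contains every state $s^{n-1}a$. The exchanges $as\leftrightarrow sa$ fix $s^n$, so they preserve $Z$. Thus $Z$ contains every state with at most one site different from $s$.

Every exchange now fixes some element of $Z$. One of the first kind fixes $s^n$. One of the second kind moves only two states of its bond, whereas elements of $Z$ show at least $2d-1\ge3$ states there. Hence all exchanges preserve $Z$, and by transitivity $Z$ is the whole basis.

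It follows that $\mathfrak g_n\supseteq\mathfrak{su}(d^n)$. Some generator has nonzero trace, so $\mathfrak g_n=\mathfrak u(d^n)$. ∎

### 4.2 Convergence at linear depth

**Lemma 4.2.** *If a gate set is universal at size $m$, there is a constant $K$ such that (3) holds for all $n\ge m$ and $L\ge Kn$, all states and all $\|\mathcal M\|\le1$.*

*Proof.* Work in the representation $U^{\otimes2}\otimes\bar U^{\otimes2}$. Averaging a gate $\gamma$ over its angle gives an orthogonal projector $P_\gamma$. For an interval $J$, let $P_J$ be the Haar average over all unitaries on $J$, and let $P=P_{\{1,\dots,n\}}$. We use two published results.

- For each $d$ there is $\Delta_d>0$, independent of $n$, such that $\sum_x(I-P_{\{x,x+1\}})\ge\Delta_d(I-P)$ [22].
- Suppose that each projector $P_\gamma$ commutes with all but at most $g$ others, that $P$ projects onto their common range, and that $\sum_\gamma(I-P_\gamma)\ge\Delta(I-P)$. Then $\|\prod_\gamma P_\gamma-P\|^2\le(1+\Delta/g^2)^{-1}$ for any order of the product. This is the detectability lemma [23].

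Let $|J|=m$. By universality, the kernel of $\sum_{\gamma\subseteq J}(I-P_\gamma)$ is the range of $P_J$, where the sum runs over one layer. This operator is therefore at least $\kappa(I-P_J)$, with $\kappa>0$ independent of $J$ and $n$. Moreover, $I-P_J\ge I-P_{\{x,x+1\}}$ for each bond in $J$.

Choose one such interval around every bond. Each gate belongs to at most $2m$ of them, so

$$
\sum_\gamma(I-P_\gamma)\ge\frac{\kappa\Delta_d}{2m}(I-P).
$$

Taking $g=3k$, we find that the moment operator of $r$ layers is within $\lambda^r$ of $P$, where $\lambda<1$ does not depend on $n$.

One side of the differentiated gate contains $r\ge(L-1)/2$ complete layers. Call their product $W$, condition on all other angles, and put $D=d^n$. The derivative then has the form $\operatorname{tr}(AWBW^\dagger)$ with $A,B$ Hermitian. One of them is a commutator and hence traceless, and

$$
\|A\|_2^2\,\|B\|_2^2\le4\|h\|^2D.
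$$

For Haar-random $W$, Schur orthogonality bounds the second moment by $\|A\|_2^2\|B\|_2^2/(D^2-1)$. Therefore

$$
\operatorname{Var}\le4\|h\|^2D\Big(\frac1{D^2-1}+\lambda^{(L-1)/2}\Big). \tag{5}
$$

Choose $K$ so that $\lambda^{(L-1)/2}\le D^{-2}$ for $L\ge Kn$. Since $D\ge4$, this gives (3). ∎

Theorem 2.1 follows from Theorem 2.6 and Lemmas 4.1 and 4.2.

### 4.3 Fixed local dimension

*Proof of Proposition 2.3.* Universality at size $n$ implies universality at size $n+1$. Indeed, $\mathfrak g_{n+1}$ then contains all traceless nearest-neighbour terms, and these generate $\mathfrak{su}(d^{n+1})$.

Universality depends only on the span of the generators, so consider lists of $d^4$ Hermitian matrices. A list fails to be universal at size $n$ exactly when its nested commutators span fewer than $d^{2n}-1$ dimensions. This is the vanishing of a family of minors. The non-universal lists thus form a descending chain of real algebraic sets, which stabilizes by Hilbert's basis theorem. A computable bound on the point of stabilization would contradict Corollary 2.2. ∎

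*Proof of Theorem 2.4.* We compare integers by rotating a qubit, as in the automata of Ambainis and Watrous [24]. Let $R$ be the plane rotation with cosine $3/5$ and sine $4/5$, and let $e=(1,0)$. The angle is an irrational multiple of $\pi$, so the vectors $R^je$ are pairwise non-parallel. Let $\chi_m$ be a unit vector orthogonal to $R^me$.

**The machine.** Fix a deterministic machine on cells $1,2,\dots$ that starts on a blank tape in a state $q_0$. It moves at every step, never writes a blank and never re-enters $q_0$. It keeps the rightmost visited cell marked, so it knows when it enters a new cell. It has no transition if that cell is not blank.

In round $r=1,2,\dots$ the machine counts to $2^r$ in binary. It then *probes* each $j\le r$ for which the $j$-th Turing machine halts within $\log_2r$ steps. The first $r$ rounds use $O(r)$ cells. Since the space used is unbounded, the run never repeats a configuration.

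To probe $j$, the machine makes its tape begin with $\vdash1^j\#$. A single transition leads from the cell $\vdash$ into a special state $q_*$. In that state the head crosses the ones without changing them, and it leaves $q_*$ at $\#$. No other transition enters or leaves $q_*$.

**The gates.** A site holds a tape symbol, possibly together with the head and its state. A head in state $q_*$ also carries a qubit. Write $|0\rangle$ for a blank and $|1\rangle$ for a blank holding the head in state $q_0$.

Each transition defines a two-site partial isometry $V$ with $V^2=0$. Entering $q_*$ prepares the qubit in $e$, crossing a one applies $R$, and leaving $q_*$ applies $\langle\chi|$. The gate set consists of all $V+V^\dagger$ and $i(V-V^\dagger)$, together with $|1\rangle\langle1|\otimes I$. Let $\psi=|10\cdots0\rangle$, and let $\mathcal K$ be the smallest invariant subspace containing $\psi$.

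**Case (a).** The run eventually probes $m$. Let $w$ be the configuration just before it first does so. Consider all one-head words that lead to $w$ when the qubit is ignored, including $w$ itself. Transitions never create the site state $|0\rangle$, so all these words are blank wherever $w$ is.

Take their span, allowing any state of the qubit. Add the $m+1$ configurations of the probe, with qubit states $e,Re,\dots,R^me$. The resulting space is invariant: each probe configuration has a unique predecessor, and the exit amplitude $\langle\chi_m,R^me\rangle$ is zero.

Thus, for large $n$, neither $\mathcal K$ nor the action on it depends on $n$, and neither does (2). Let $h=V+V^\dagger$ belong to the first transition of the run. Along $e^{i\theta h}\psi$ the cost is $\cos^2\theta$. The continuous integrand in (2) is therefore not identically zero, and $\operatorname{Var}_\infty>0$.

**Case (b).** Every probe has nonzero exit amplitude. So $\mathcal K$ contains every configuration of the run that fits on the chain and is not part of a probe. This gives $\dim\mathcal K\ge2^{cn}$ for large $n$.

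By determinism, any word that occurs in $\mathcal K$ runs forward to the same final configuration as $\psi$ does on $n$ sites. A one-head word that begins with $|1\rangle$ but is not otherwise blank gets stuck at its first nonblank cell, which never happens to $\psi$. Hence $\mathcal M$ acts on $\mathcal K$ as $|\psi\rangle\langle\psi|$.

Since $\mathcal M$ is a generator, an invariant subspace of $\mathcal K$ either contains $\psi$ or is orthogonal to it. So $\mathcal K$ is irreducible, and Schur's lemma gives $\mathbb E\,C=1/\dim\mathcal K$ in the deep limit. Finally, $\mathcal M$ is a projector and $\|h\|\le1$, so Cauchy–Schwarz gives $(\partial C)^2\le4C$. ∎

### 4.4 Finite chains

*Proof of Theorem 2.5.* **Membership.** Consider the positive semidefinite superoperator

$$
\mathcal L=\sum_\gamma\operatorname{ad}(h_\gamma\otimes I+I\otimes h_\gamma)^2.
$$

By the criterion of Zeier and Schulte-Herbrüggen [25], the generators are universal if and only if the commutant of the operators $h_\gamma\otimes I+I\otimes h_\gamma$ has dimension 2. This commutant is $\ker\mathcal L$.

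Write the characteristic polynomial of $\mathcal L$ as $x^jq(x)$ with $q(0)\ne0$. Then $j=\dim\ker\mathcal L$, and $\mathcal P=q(\mathcal L)/q(0)$ is the twirl over $G_n$. As in [7],

$$
\operatorname{Var}_\infty=-\operatorname{tr}\Big(\mathcal P(\mathcal M^{\otimes2})\,\big[h\otimes I,[I\otimes h,\mathcal P(\rho^{\otimes2})]\big]\Big).
$$

These matrices have size $2^{O(n)}$, and the entries of $\mathcal L$ are efficiently computable. Characteristic polynomials and iterated products of rational matrices can be computed exactly in space polylogarithmic in their description length [26]. Both problems therefore lie in PSPACE.

**Hardness.** Fix a PSPACE-complete language that is decidable in linear space. Let $\Gamma$ be its alphabet with an extra letter $\dagger$. For $u\in\Gamma^n$, put $f_n(u)=\dagger^n$ if $u$ is in the language, and $f_n(u)=u$ otherwise.

Given an instance $w$ of length $n$, apply the construction of Section S1 with $\Lambda=\{n\}$ and $F=\emptyset$. At site $x$, keep only the letters of $\Gamma$ and the session letters with address $x$. Keep the rules that involve only these letters. Also forbid every pair in which a site $x$ holds a letter of $\Gamma$ other than $w_x$.

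The alphabets now have bounded size. Pad them to a common size with letters that are forbidden in every pair, and use $w_x$ as the letter $0$ at site $x$.

A word without forbidden pairs begins with an initial letter and ends with a final one, so it is well formed. By Lemma S1 it is equivalent to some $u\in\Gamma^n$, and it is dead if $u\ne w$. If $w$ is in the language, then $w\sim\dagger^n$, so all words are dead. Otherwise, $\Phi$ equals $w$ on the whole class of $w$, so $w$ is not dead.

Apply Lemma 4.1 with $\mathcal B=(Y\otimes I)$. In the first case the generators are universal, and the Haar term of (5) gives $\operatorname{Var}_\infty\le9d^{-n}$. In the second case there is a proper invariant subspace, and $\operatorname{Var}_\infty=2$. ∎

# Supplementary Materials

## S1 Long rules from short rules

We first implement a computable replacement of long factors by rules of length at most two. The implementation has to behave well on arbitrary words. As in Post's argument [27], determinism prevents backward moves from creating false equivalences.

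**Total machines.** Let $\Gamma$ be a finite alphabet. Consider a deterministic machine on $\ell\ge2$ cells that can recognize the first and last cell. It has a tape alphabet $W$, a surjection $o:W\to\Gamma$, and two special states $\mathsf{in}$ and $\mathsf{out}$. Its other states are *ordinary*. A step moves the head by at most one cell and stays on the tape.

The machine starts on the last cell in state $\mathsf{in}$, which it never re-enters. It enters $\mathsf{out}$ only by a stationary step on the last cell, and then stops. It is *total* if it reaches $\mathsf{out}$ from every starting configuration and from every configuration with an ordinary state, whatever the tape contains. It *computes* $f:\Gamma^\ell\to\Gamma^\ell$ if, started on any tape $b$, it ends on a tape $b'$ with $o(b')=f(o(b))$.

Any program that computes $f$ in place, with a scratch track of $\ell$ cells, can be converted effectively into a total machine. The machine sweeps back and forth. Its first sweep initializes the scratch track and a counter track. Each later round trip simulates one step of the program, if there is one, and increments the counter. The machine stops when the counter overflows. The sweeps and the counter ignore the other tracks, so the machine is total. A large enough counter alphabet ensures that a correct run of the program ends before the overflow.

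**Sessions.** Fix a set $F\subseteq\Gamma^2$ and a finite set $\Lambda$ of lengths. For each $\ell\in\Lambda$, fix a total machine computing a function $f_\ell$.

The alphabet $\Sigma$ consists of $\Gamma$ and the *session letters* $(\ell,i,b,\mu)$. Here $1\le i\le\ell$ is an address, $b$ is a tape symbol, and the mark $\mu$ is $\mathsf L$, $\mathsf R$ or a state. The marks $\mathsf L$ and $\mathsf R$ mean left and right of the head. We omit the mark $\mathsf R$ at address 1 and the mark $\mathsf L$ at address $\ell$.

A letter is *initial* if it lies in $\Gamma$ or has address 1. It is *final* if it lies in $\Gamma$, has address $\ell$, or has mark $\mathsf{in}$ or $\mathsf{out}$. A pair $xy$ is *legal* in two cases:

- $x$ is final and $y$ is initial;
- $x$ is not final, $y$ has the same $\ell$ and the next address, and their marks are $\mathsf{LL}$, $\mathsf Lq$, $q\mathsf R$ or $\mathsf{RR}$ for a state $q$.

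The forbidden pairs are the illegal pairs and the pairs in $F$.

The rules are the steps of the machines, written in session letters, and the following *retractions* for $q\in\{\mathsf{in},\mathsf{out}\}$:

$$
(\ell,i-1,b,\mathsf L)\,(\ell,i,b',q)\leftrightarrow(\ell,i-1,b,q)\,o(b'),
\qquad
(\ell,1,b,q)\leftrightarrow o(b).
$$

A step from the state $\mathsf{in}$ is allowed only at address $\ell$.

A *session* is a word of session letters whose pairs are legal, whose first letter is initial, and whose only final letter is its last. It has exactly one head. Either it has length $\ell$ and an ordinary state, or it ends at a head in state $\mathsf{in}$ or $\mathsf{out}$.

A word is *well formed* if it is a concatenation of sessions and letters of $\Gamma$. On such words define a length-preserving map $\Phi$ piece by piece:

- a letter of $\Gamma$ is unchanged;
- a session in state $\mathsf{in}$ or $\mathsf{out}$ is replaced by $o$ of its tape;
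- any other session is replaced by $o$ of the tape on which its run ends.

For $a\in\Gamma$, the word $uav$ is well formed exactly when $u$ and $v$ are, and then $\Phi(uav)=\Phi(u)\,a\,\Phi(v)$.

**Lemma S1.**

*(a) Every well-formed word $w$ satisfies $w\sim\Phi(w)$. Every $u\in\Gamma^\ell$ with $\ell\in\Lambda$ satisfies $u\sim f_\ell(u)$.*

*(b) A word without forbidden pairs becomes well formed after deleting at most $\max\Lambda$ letters at each end. If its first letter is initial and its last is final, it is already well formed.*

*(c) A move takes a well-formed word to a well-formed word. It changes $\Phi$ by at most one replacement $u\leftrightarrow f_\ell(u)$ of a factor.*

*(d) A forbidden pair in a well-formed word $w$ lies in $F$ and also occurs in $\Phi(w)$.*

*Proof.* (a) Run each session with an ordinary state to its end, and then retract every session. For the second claim, extend a session in state $\mathsf{in}$ over $u$, run it, and retract it.

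(b) Cut the word after each final letter. Each piece is a letter of $\Gamma$ or has consecutive addresses, so it has length at most $\max\Lambda$. Every piece but the first begins with an initial letter, and every piece but the last ends with a final one.

(c) A retraction or its reverse creates, deletes, shortens or extends one session, and leaves $\Phi$ unchanged. A step or its reverse occurs inside a session of full length and produces another such session. A step from an ordinary state preserves the end of the run, and hence $\Phi$. A step from $\mathsf{in}$ changes the image of the session from $u$ to $f_\ell(u)$.

(d) All pairs of a well-formed word are legal, and $\Phi$ fixes the letters of $\Gamma$. ∎

## S2 A system that simulates itself

Let $\mathsf T$ have running time $t$. We define systems $\mathcal R_N$ for all $N\ge N_0$, with alphabets $\Sigma_N$, so that $\mathcal R_N$ simulates $\mathcal R_{N+1}$ on blocks of length $N$. Each is obtained from Section S1 with $\Lambda=\{3,\dots,N\}\cup\{2N\}$.

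The alphabet $\Gamma$ consists of $0$, $\dagger$, two *bits* distinct from these, the opening brackets "(" and "[", and the closing brackets ")" and "]". A *block* is an opening bracket, one or more bits, and a closing bracket. The set $F$ contains every pair except:

- pairs that occur inside a block;
- a closing bracket followed by an opening bracket;
- the three pairs "00", "0(" and ")0".

Define a code $c:\Sigma_{N+1}\to\Gamma^N$ and extend it to words by concatenation. Put $c(0)=0^N$. For $a\ne0$, let $c(a)$ be the block containing the name of $a$, padded to $N-2$ bits. Its opening bracket is square exactly when $0a$ is forbidden in $\mathcal R_{N+1}$. Its closing bracket is square exactly when $a0$ is forbidden there.

The value $f_\ell(u)$ is given by the first clause that applies:

1. If $\ell<N$ and $u$ is a block, it is $\dagger^\ell$.
2. If $\ell=N$, it is $\dagger^N$ whenever $N\ge2^t$, or $u$ is a block that is not a codeword, or $u$ ends in $N-1$ bits.
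3. If $u=c(y)$ with $|y|\in\{1,2\}$, it is $\dagger^\ell$ when $y$ is dead in $\mathcal R_{N+1}$. Otherwise it is $c(\hat y)$, where $\hat y$ is the lexicographically first word equivalent to $y$.
4. In all other cases it is $u$.

**The definition is effective.** Lengths $\ell<N$ use one fixed machine. Lengths $N$ and $2N$ use two further machines, which must not depend on $N$.

Suppose we are given descriptions of any two machines for these roles. They determine the letters, rules and forbidden pairs of $\mathcal R_{N+1}$ syntactically, without being run. There are $O(N^2)$ letters, and rules and forbidden pairs can be recognized in space $O(\log N)$.

Equivalence of words of length at most two is a connectivity problem on $O(N^4)$ vertices. Savitch's algorithm solves it in space $O(\log^2N)$. The condition $N\ge2^t$ is tested by running $\mathsf T$ for $\lfloor\log_2N\rfloor$ steps. Thus $f_N$ and $f_{2N}$ can be evaluated in place with $O(\log^2N)$ scratch space. The constants are computable from the descriptions and from $\mathsf T$.

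By Kleene's recursion theorem, we can compute from $\mathsf T$ a program with two modes $j=1,2$ that acts as follows. It writes down its own description and derives from it the total machines for its two modes. It then reads $N=\ell/j$ from the length of its input, and evaluates $f_{jN}$ with respect to those machines.

The first stage uses a computable amount of space that does not depend on the input. We can therefore compute $N_0\ge4$ such that, for all $N\ge N_0$, the scratch work fits in $N$ cells and the names fit in $N-2$ bits. This defines the systems $\mathcal R_N$.

By Lemma S1(a), for all words $y,y'$ over $\Sigma_{N+1}$,

$$
y\sim y'\ \Longrightarrow\ c(y)\sim c(y'),
\qquad
y\text{ dead}\ \Longrightarrow\ c(y)\text{ dead}. \tag{S1}
$$

Indeed, the codes of the two sides of a rule have the same image under $f_N$ or $f_{2N}$, and the code of a forbidden pair is sent to $\dagger^{2N}$.

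## S3 Proof of Theorem 2.6

We show that $\mathcal R_{N_0}$ has the required properties. A *run* of a word is a maximal nonempty factor without the letter $0$.

The first lemma says that an isolated word can be erased or exposed as faulty without using any space outside it.

**Lemma S2.** *For every $N\ge N_0$ and every word $w$ over $\Sigma_N$, either $w\sim0^{|w|}$, or $w\sim w'$ for some $w'$ such that $0w'0$ contains a forbidden pair.*

*Proof.* We use induction on $|w|$, for all $N$ at once. Suppose the second alternative fails. By Lemma S1, $w$ is well formed and equivalent to $g=\Phi(w)$. Since $0g0$ has no forbidden pair, $g$ is a concatenation of zeros and blocks.

Every block of $g$ is a codeword. Otherwise clause 1 or 2 would apply to the block, or to its first $N$ letters if it is longer than $N$. Each run of $g$ is therefore $c(v)$ for some $v$ with $|v|<|w|$.

Suppose that $v\sim v'$ and that $0v'0$ contains a forbidden pair. If the pair lies inside $v'$, then $c(v)$ is dead by (S1). Otherwise $c(v')$ begins or ends with a square bracket, because $00$ is never forbidden. Replacing $c(v)$ by $c(v')$ in $0g0$ puts this bracket next to a zero, which is forbidden. Both cases contradict our assumption.

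By induction, $v\sim0^{|v|}$. So (S1) erases every run of $g$. ∎

**Lemma S3.** *If $t<\infty$, then for every $N\ge N_0$ all sufficiently long words over $\Sigma_N$ are dead.*

*Proof.* Let $w$ be a word over $\Sigma_N$ that is not dead. By Lemma S1, deleting at most $2N$ letters at each end leaves a word equivalent to some word $g$ over $\Gamma$. This $g$ is not dead either.

If $N\ge2^t$, clause 2 forces $|g|<N$. This proves the lemma for all such $N$.

For the remaining $N$ we use downward induction. Suppose that all words of length $m$ over $\Sigma_{N+1}$ are dead. A run of $g$ consists of complete blocks, with at most one incomplete block at each end. The complete blocks are codewords, as in Lemma S2, and by (S1) there are fewer than $m$ of them. An incomplete block has at most $N$ letters, by clause 2. Every run therefore has length less than $N(m+2)$.

By Lemma S2, a run with zeros on both sides can be erased, since the other alternative would make $g$ dead. Hence

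$$
g\sim g_1\,0^j\,g_2,\qquad |g_1|,|g_2|<N(m+2).
$$

The word $0^{Nm}=c(0^m)$ is dead by (S1), so $j<Nm$. Altogether $|w|<3Nm+8N$. ∎

This proves Theorem 2.6(b). For part (a) we need an invariant. Call a word $w$ over $\Sigma_N$ *sound* if it is well formed and every run of $\Phi(w)$ equals $c(v)$ for a sound word $v$ over $\Sigma_{N+1}$. Since $|v|<|w|$, this is a valid recursive definition.

Words of zeros are sound. Also, $u0v$ is sound exactly when $u$ and $v$ are. Thus a word is sound exactly when all its runs are sound.

**Lemma S4.** *Let $w$ be sound and $|w|<2^t$. Then $0w0$ contains no forbidden pair, and every word equivalent to $w$ is sound.*

*Proof.* We use induction on $|w|$, for all $N$ at once. Put $g=\Phi(w)$.

For each run $c(v)$ of $g$, the word $0v0$ has no forbidden pair by induction. So the run begins and ends with round brackets, and $0g0$ has no forbidden pair. By Lemma S1(d), neither does $0w0$.

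It remains to show that one move preserves soundness. By Lemma S1(c), it suffices to consider a nontrivial replacement $u\leftrightarrow f_\ell(u)$ in $g$.

Clauses 1 and 2 apply to no factor of $g$. Indeed, all its blocks are codewords, it has at most $N-2$ consecutive bits, and it has a factor of length $N$ only if $N<2^t$. No replacement can start from $\dagger^\ell$, because $g$ contains no $\dagger$. The replacement therefore comes from clause 3 and acts on a factor $c(y)$ with $|y|\in\{1,2\}$.

This factor does not cut through a block. Extend it over the adjacent blocks on both sides as far as possible. This gives

$$
g=g_1\,c(v_1yv_2)\,g_2,
$$

where $g_1$ is empty or ends in $0$, and $g_2$ is empty or begins with $0$. The runs of $v_1yv_2$ encode runs of $g$. Hence $v_1yv_2$ is sound, and it is shorter than $w$.

By induction, $v_1y'v_2$ is sound and free of forbidden pairs for every $y'\sim y$. In particular $y$ is not dead, so the replacement turns $c(y)$ into $c(y')$ for some $y'\sim y$.

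Each run of $g_1\,c(v_1y'v_2)\,g_2$ is either a run of $g$ or the code of a run of $v_1y'v_2$. In both cases it is the code of a sound word. The word obtained by the move is therefore sound. ∎

Since $0^n$ is sound, Lemma S4 shows that it is not dead for $n<2^t$. This proves Theorem 2.6(a). ∎
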